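# Lower Bounds for Black-Box Modified Jacobian Methods in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Jacobian $J$ of a system of equations is singular, one can regularize the normal equations, or one can modify $J$ itself and solve a square system. We ask whether the second device can do the work of the first. We consider randomized methods with black-box access to solves with $J+B$ and $J^T+B$, for arbitrary adaptively chosen real matrices $B$. The dimension $n$ is large and at most $n^{1/10}$ solves are made. We exhibit singular systems with convex merit function and condition number $\kappa$ on which every such method needs $\Omega(\kappa\log(1/\epsilon))$ solves to reach residual $\epsilon$. On the same systems a regularized Gauss–Newton method needs $O(\log\log(1/\epsilon))$ iterations, independently of $\kappa$ and $n$. In the same model we find the best linear rate at which the regularized Gauss–Newton direction of a nonsingular Jacobian can be approximated. The rates in both lower bounds are attained.

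## 1 Introduction

This paper concerns the linear algebra needed to solve $H(x)=0$, $H:\mathbb R^n\to\mathbb R^n$, when the Jacobian $J=\nabla H(x)$ is singular or badly conditioned.

Ferris and Lucidi [FL91] give three algorithms for this situation. Their Algorithm 1 uses the regularized Gauss–Newton, or Levenberg–Marquardt, direction

$$(J^TJ+\lambda I)d=-J^TH. \tag{1}$$

Their Algorithms 2 and 3 avoid $J^TJ$. They solve, respectively,

$$(J+\mu I)d=-H,\qquad (J+\mu I)d=-(\mu J^T+I)H. \tag{2}$$

The same conclusions are proved for all three. Accumulation points are solutions if $\theta=\frac12\|H\|^2$ has a bounded initial level set and all its stationary points are solutions. Convergence to a nonsingular solution is superlinear. It was later found that (1) remains fast at singular solutions satisfying an error bound [YF01]. One may therefore ask whether (2) can be brought to the same level by a better shift, a more general modification, several solves per iteration, or randomization.

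We show that this is impossible for black-box methods in high dimension. Our model allows the exact solution of any real square linear system in which $J$, or $J^T$, occurs once. A method may solve $n^{1/10}$ such systems and receive $n^{4/5}$ bits of arbitrary further information. Within this budget we charge only for *rounds*, that is, for switches from $J$ to $J^T$. For fixed $k$ and large $n$ we prove two results.

- On a class of singular systems that satisfy the global convergence hypotheses of [FL91] and have condition number at most $\kappa$, the best residual that can be guaranteed after $k$ rounds is $((\kappa-1)/(\kappa+1))^k$, up to a factor of two. Matrix–vector products alone achieve this.
- If the singular values of $J$ lie in $[1/\kappa,1]$, the best relative error that can be guaranteed in (1) after $k$ rounds lies between $q^{k+1}$ and $2q^k$, for an explicit $q=q(\kappa,\lambda)$.

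The closest earlier lower bounds allow only products with a matrix and its transpose. Nemirovsky [Nem92] treats deterministic methods. Randomized methods are treated in [BHSW20, CDL+23], and [DEM26] shows that they need $\Omega(\kappa\log(1/\epsilon))$ products to solve a linear system. These results do not cover (2), since a single solve disposes of any nonsingular linear system. The bounds of [YG26] for Gauss–Newton methods count linearizations, rather than the work of computing a direction. We know of no earlier lower bound that allows solves with arbitrary modifications of the matrix. The price of the stronger oracle is a large dimension, which we have not tried to optimize.

As in [BHSW20], we use a Gaussian matrix and follow the conditional law of its unexplored part. A product leaves this part Gaussian, but a solve does not. We show that each solve multiplies the density by a determinant, as in the Kac–Rice formula [AW09], and that these determinants cannot make a very unlikely event likely. The regularization used to control them is standard in random matrix theory [GZ00, BBM22]. It follows that the bidiagonal form of a Gaussian matrix [Sil85] is uncovered at the rate of only one pair of vectors per round.

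Section 2 describes the model and proves this statement. Section 3 applies it to the direction (1). Section 4 applies it to systems of equations and compares the three algorithms of [FL91].

## 2 A general model for modified Jacobian methods

A *direct query* to an unknown matrix $J$ consists of real matrices $P,Q,R$ and a vector $r$ of compatible sizes, with $P$ square of any order. The answer is the solution $z$ of

$$(P+QJR)z=r, \tag{3}$$

or the word "singular" if the coefficient matrix is singular. A *transposed query* has $J^T$ in place of $J$.

Direct queries include solves with $J+B$, with scaled, permuted or bordered versions of $J$, and with square submatrices of $J$. They include the product $Jv$, through the system $z_1=v$, $z_2-Jz_1=0$. If $J=J_0+Q_0AR_0$ with $J_0,Q_0,R_0$ known, then a query to $J$ is a query of the same kind to $A$.

**Modified Jacobian Method with $k$ rounds**

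**Data:** the known part of the problem, a random seed, and a string of advice.

**Step 1:** Make a group $\mathcal D_0$ of direct queries.

**Step 2:** For $j=1,\dots,k$, make a group $\mathcal T_j$ of transposed queries and then a group $\mathcal D_j$ of direct queries.

**Step 3:** Output a vector.

Groups may be empty. Each query, and the output, may be any Borel function of the data and of all earlier answers. The advice may be any Borel function of the whole problem and the seed. For example, it can hold the outcomes of tests on condition numbers. We impose two budgets.

**B1:** The total number of queries is at most $n^{1/10}$.

**B2:** The advice has at most $n^{4/5}$ bits.

A *Gaussian* matrix or vector has independent $N(0,1)$ entries. We use three standard facts.

**F1:** If $F$ is a $\Lambda$-Lipschitz function of a Gaussian vector, then $\mathbb E e^{s(F-\mathbb EF)}\le e^{s^2\Lambda^2/2}$ for all real $s$, and $\Pr(|F-\mathbb EF|>t\Lambda)\le 2e^{-t^2/2}$ [BLM13].

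**F2:** A Gaussian $m\times n$ matrix $G$ satisfies $\Pr(\|G\|>\sqrt m+\sqrt n+t)\le e^{-t^2/2}$ [DS01].

**F3:** If a matrix has linearly independent rows and singular values $\sigma_i$, then $\sum\sigma_i^{-2}=\sum\delta_i^{-2}$, where $\delta_i$ is the distance from row $i$ to the span of the other rows [TV10].

A *query determinant* is a function $f(\Gamma)=\det(P+Q\Gamma R)$ that is not identically zero. We begin with a normal form for these functions.

**Lemma 1** *Every query determinant is a nonzero constant times $\det(U^T\Gamma V+B)$, where $B$ is square of some order $\nu\ge0$, and $U$ and $V$ each have $\nu$ orthonormal columns.*

**Proof** Write $Q=Q_1U_1^T$ and $R=V_1R_1$, where $U_1,V_1$ have orthonormal columns, $Q_1$ is injective and $R_1$ is surjective. Constant invertible row and column operations bring $P+Q\Gamma R$ to the form

$$\begin{pmatrix}U_1^T\Gamma V_1+P_{11}&P_{12}\\ P_{21}&P_{22}\end{pmatrix}.$$

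Taking the Schur complement of a nonzero entry of $P_{22}$ changes only the constant blocks. Repeating this, we may assume that $P_{22}$ is zero or empty. Since $f\not\equiv0$, the columns of $P_{12}$ are then independent, and so are the rows of $P_{21}$.

Let $U_2,V_2$ be orthonormal bases of $\ker P_{12}^T$ and $\ker P_{21}$. They have the same number of columns because the whole matrix is square. Complete them to bases and expand the determinant along the border. This gives a nonzero constant times $\det\big(U_2^T(U_1^T\Gamma V_1+P_{11})V_2\big)$. □

Consider a direct query to a random matrix $\Gamma$ that has a density, and let $f(\Gamma)=\det(P+Q\Gamma R)$. Call the query *trivial* if $f\equiv0$, or if $Rz=0$ for some $\Gamma$ with $f(\Gamma)\neq0$. In the second case the same $z$ solves (3) for every $\Gamma$. Thus the answer to a trivial query is almost surely known in advance.

For a nontrivial query, $x:=Rz$ is nonzero whenever $f(\Gamma)\ne0$. We call $s=x/\|x\|$ the *direction* of the query. The next lemma describes what such a query reveals.

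**Lemma 2** *Let $\Gamma$ have density $\phi$, and make a nontrivial direct query. Conditionally on $z$ and $y=\Gamma x$, the matrix $\Gamma$ has density proportional to $\phi\,|f|$ on the affine space $\{\Gamma':\Gamma'x=y\}$.*

**Proof** Put $L=P+Q\Gamma R$. The answer lies in the fixed affine space $\mathcal Z=\{z:Pz-r\in\operatorname{ran}Q\}$, which is parallel to $\mathcal Z_0=\{z:Pz\in\operatorname{ran}Q\}$. When $L$ is invertible it maps $\mathcal Z_0$ onto $\operatorname{ran}Q$. The map it induces on the quotient spaces is the one induced by $P$. Hence the absolute determinant of $L:\mathcal Z_0\to\operatorname{ran}Q$ is a constant multiple of $|f(\Gamma)|$.

On $\{f\ne0\}$ the map $\Gamma\mapsto z\in\mathcal Z$ has derivative

$$\dot\Gamma\mapsto -L^{-1}Q\dot\Gamma x .$$

Since $x\neq0$, the map $\dot\Gamma\mapsto Q\dot\Gamma x$ is onto $\operatorname{ran}Q$, and it depends only on $z$. The normal Jacobian of $\Gamma\mapsto z$ is therefore $c(z)/|f(\Gamma)|$ with $c(z)>0$.

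By the coarea formula, the law of $\Gamma$ given $z$ has density proportional to $\phi|f|$ on the affine space $\{\Gamma':Q\Gamma'x=r-Pz\}$. Conditioning further on the linear function $\Gamma x$ gives the claim. □

We next show that a product of a few query determinants is a mild change of measure. The bound is uniform in the coefficients of the queries.

**Lemma 3** *Let $\Pr$ be the Gaussian law on matrices of a given size, with at most $n$ rows and columns. Let $w=|f_1\cdots f_h|$, where the $f_i$ are query determinants and $h\le3n^{1/10}$. Let $\Pr_w$ have density $w/\mathbb Ew$ with respect to $\Pr$. There is an absolute constant $C$ such that, for $n\ge2$ and every event $\mathcal E$,*

$$\Pr\nolimits_w(\mathcal E)\le \exp(Cn^{4/5}\log n)\,\Pr(\mathcal E)^{1/2}.$$

**Proof** By the Cauchy–Schwarz inequality it suffices to bound $(\mathbb Ew^2)^{1/2}/\mathbb Ew$. By Lemma 1 we may take $f_i=\det Z_i$, where $Z_i=U_i^T\Gamma V_i+B_i$ is a shifted Gaussian matrix of order at most $n$. Set $\eta=n^{1/5}$ and

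$$F=\sum_{i=1}^h\tfrac12\log\det(Z_i^TZ_i+\eta^2I)\ \ge\ \log w .$$

The gradient of one term with respect to $Z_i$ is $Z_i(Z_i^TZ_i+\eta^2I)^{-1}$, whose singular values are at most $1/(2\eta)$. So $F$ is Lipschitz in the Frobenius norm with constant $\Lambda=h\sqrt n/(2\eta)$. Applying (F1) to the numerator and Jensen's inequality to the denominator gives

$$\frac{(\mathbb Ew^2)^{1/2}}{\mathbb Ew}\le\exp\big(\Lambda^2+\mathbb E(F-\log w)\big),\qquad \Lambda^2=O(n^{4/5}).$$

It remains to prove that a shifted Gaussian matrix $Z$ of order $\nu\le n$, with singular values $\sigma_1\ge\dots\ge\sigma_\nu$, satisfies

$$\mathbb E\sum_{i=1}^\nu\log(1+\eta^2/\sigma_i^2)=O(n^{7/10}\log n). \tag{4}$$

Recall that shifting a Gaussian vector stochastically increases its norm. Let $j=\lceil n^{7/10}\rceil$. If $\nu>j$, delete $j$ rows of $Z$. Given the others, a remaining row has distance from their span equal to the norm of a shifted Gaussian vector of dimension $j+1$. The inverse square of this distance has mean at most $1/(j-1)$. Deleting rows does not increase singular values, so (F3) gives

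$$\mathbb E\sum_{i\le\nu-j}\log(1+\eta^2/\sigma_i^2)\le\frac{\eta^2n}{j-1}=O(n^{7/10}).$$

At most $j$ terms of (4) are left, and each is at most $4\log(1+\eta^{1/2}\sigma_\nu^{-1/2})$. Applied to $Z$ itself, (F3) gives $\sigma_\nu^{-1/2}\le\sum\delta_i^{-1/2}$, which has mean $O(n)$. By Jensen's inequality each of these terms has mean $O(\log n)$. This proves (4). □

The direction of a solve depends on the unknown matrix. Even so, it cannot line up with a prescribed row of that matrix.

**Lemma 4** *Let $\Gamma$ be Gaussian, let $u$ be a fixed unit vector, and let $s$ be the direction of a nontrivial direct query. Then $\Pr(|u^T\Gamma s|>t)\le e^{-t^2/2}$ for $t>0$.*

**Proof** Write $\Gamma=\Gamma_0+ug^T$, where $g=\Gamma^Tu$ is Gaussian and independent of $\Gamma_0$. The matrices $P+Q\Gamma R$ and $P+Q\Gamma_0R$ differ by a matrix with range in $\operatorname{span}\{Qu\}$. Hence $\operatorname{span}\{r,Qu\}$ has the same preimage $\mathcal W$ under both.

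This subspace depends only on $\Gamma_0$, contains $z$, and almost surely has dimension at most two. Thus $|g^Ts|$ is at most the norm of the projection of $g$ on $R\mathcal W$. The norm of a two-dimensional Gaussian vector exceeds $t$ with probability $e^{-t^2/2}$. □

Lemmas 2 and 4 apply to transposed queries by symmetry. We can now prove the result on which both lower bounds rest.

**Theorem 5** *Fix $\rho\in(0,1]$ and integers $\ell>k\ge0$. Let $m=\lfloor\rho^2n\rfloor$ and $A=G/\sqrt n$, where $G$ is a Gaussian $m\times n$ matrix. Apply to $A$ a method with $k$ rounds whose known data do not depend on $G$. Suppose it satisfies (B1) and (B2) with both budgets doubled, and outputs $(\hat u,\hat v)\in\mathbb R^m\times\mathbb R^n$.*

*For large $n$, with probability at least $1-\exp(-n^{5/6}/6)$, we have $\|A\|\le3$ and there are orthonormal $u_0=e_1,u_1,\dots,u_\ell\in\mathbb R^m$ and orthonormal $v_1,\dots,v_{\ell+1}\in\mathbb R^n$ such that, with $v_0=0$ and $\epsilon_n=n^{-1/30}$,*

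$$A^Tu_j=\rho v_j+v_{j+1}+O(\epsilon_n),\qquad 0\le j\le \ell, \tag{5}$$

$$Av_j=u_{j-1}+\rho u_j+O(\epsilon_n),\qquad 1\le j\le \ell, \tag{6}$$

$$u_j^T\hat u=O(\epsilon_n)\|\hat u\|,\quad v_j^T\hat v=O(\epsilon_n)\|\hat v\|,\qquad k<j\le\ell. \tag{7}$$

*The constants and the threshold for $n$ depend only on $\rho$ and $\ell$.*

**Proof** First fix the seed and the advice string. Let $\mathcal T_j,\mathcal D_j$ be empty for $j>k$.

*The record.* We keep a record that contains all answers so far and determines subspaces $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$, initially zero. It also determines $G-E$, where

$$E=\Pi_{Y^\perp}G\,\Pi_{X^\perp}$$

and $\Pi$ denotes orthogonal projection. Let $\Gamma$ be the matrix of $E$ in orthonormal bases of $X^\perp$ and $Y^\perp$ chosen from the record. Every query is then a query to $\Gamma$ with known coefficients.

After a nontrivial direct query with direction $s\in X^\perp$, we record its answer and $Es$, and add $s$ to $X$. Transposed queries enlarge $Y$ in the same way. Trivial queries change nothing.

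After $h$ nontrivial queries, the law of $\Gamma$ given the record is the Gaussian law weighted by the absolute values of $h$ query determinants. This follows by induction from Lemma 2. Indeed, once $Es$ is fixed, the Gaussian density restricts to the Gaussian density of the remaining block. Each query determinant restricts to a determinant of the same form in that block. The restriction is not identically zero, because it is almost surely nonzero at the true matrix.

*The vectors.* We insert extra product queries, shown in brackets, between the groups:

$$\mathcal D_0,\ [G^Tu_0],\ \mathcal T_1,\ [Gv_1],\ \mathcal D_1,\ [G^Tu_1],\ \dots,\ \mathcal D_\ell,\ [G^Tu_\ell].$$

The method ignores their answers. Using the matrix $E$ current just before the product in question, define

$$v_{j+1}=E^Tu_j/\|E^Tu_j\|,\qquad u_j=Ev_j/\|Ev_j\|.$$

The vector $u_j$ is created in $Y^\perp$. Only direct queries occur between its creation and $[G^Tu_j]$, so it remains in $Y^\perp$ until that product adds it to $Y$. The same holds for $v_j$ and $X$. Both families are therefore orthonormal. For large $n$ there are at most $3n^{1/10}$ queries in all.

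*The good event.* Put $t=n^{5/12}$. We require $\|G\|\le3\sqrt n$ and the following inequalities, with $E$ always taken just before the query concerned.

(a) At $[Gv_j]$: $\big|\,\|Ev_j\|-(\dim Y^\perp)^{1/2}\big|\le t+1$.

(b) At $[Gv_j]$: $|y^TEv_j|\le t\|y\|$ for each $y=Gs$ with $s$ an earlier direction of $X$, and for $y=\hat u$ if $j>k$.

(c) At each nontrivial query of $\mathcal D_j$, with direction $s$: $|u_j^TEs|\le t$.

We also require their transposed counterparts at $[G^Tu_{j-1}]$ and in $\mathcal T_j$. The output is determined at the end of $\mathcal D_k$, before any $u_j$ or $v_j$ with $j>k$ is created. So in each inequality the vectors $u_j$, $v_j$ and $y$ that occur are determined by the current record.

If $\Gamma$ were Gaussian, each inequality would fail with probability at most $2e^{-t^2/2}$, by (F1) and Lemma 4. By Lemma 3, its true conditional probability of failure is at most

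$$2\exp(Cn^{4/5}\log n-n^{5/6}/4).$$

There are fewer than $n$ inequalities. Together with (F2), this shows that all requirements hold except with probability at most $\exp(-n^{5/6}/5)$.

*The relations.* Put $\delta=t/\sqrt n=n^{-1/12}$. Just before $[G^Tu_j]$ we have

$$A^Tu_j=E^Tu_j/\sqrt n+\sum_s(u_j^TAs)\,s,$$

where $s$ runs over the orthonormal directions that span $X$. The first term is $(1+O(\delta))v_{j+1}$, by the counterpart of (a). The directions are of three kinds, of which only the last occurs when $j=0$.

- For $s=v_j$, the definition of $u_j$ and (a) give $u_j^TAs=\rho+O(\delta)$.
- For $s$ earlier than $v_j$, we have $u_j^TAs=(As)^TEv_j/\|Ev_j\|$, with $E$ taken before $[Gv_j]$. This is $O(\delta)$ by (a), (b) and $\|A\|\le3$.
- For $s$ from $\mathcal D_j$, we have $u_j^TAs=u_j^TEs/\sqrt n$, with $E$ taken before that query. This is $O(\delta)$ by (c).

The total error has norm $O(n^{1/20}\delta)=O(\epsilon_n)$, which proves (5). The transposed argument proves (6), and (7) follows from (a), (b) and their counterparts.

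Finally, take a union bound over the at most $2^{2n^{4/5}+1}$ advice strings, and average over the seed. □

The case $k=0$, $\rho=1$ already bears on (2). For $H(x)=Ax-e_1$ we have $\nabla\theta(0)=-v_1+O(\epsilon_n)$. So within our budgets, every direction found without a transposed query is, with high probability, nearly orthogonal to the gradient.

## 3 Cost of the Regularized Gauss–Newton Direction

In this section $b$ and $\lambda>0$ are known, and the singular values of the $n\times n$ matrix $J$ lie in $[1/\kappa,1]$, where $\kappa>1$. The task is to approximate

$$d_\lambda=(J^TJ+\lambda I)^{-1}J^Tb.$$

Define

$$K=\frac{\sqrt{(1+\lambda)(1+\lambda\kappa^2)}}{1+\lambda\kappa}>1,\qquad q=\frac{K-1}{K+1}.$$

Our upper bounds use the classical Chebyshev estimate. On a positive interval whose endpoints have ratio $K^2$, there is a polynomial $\pi$ of degree $k$ with

$$\pi(0)=1,\qquad|\pi|\le\frac{2q^k}{1+q^{2k}}\le\min\{1,2q^k\}. \tag{8}$$

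Part (a) below is a form of the extended Krylov method [DK98]. It is included to show that the rate in part (b) is exact.

**Theorem 6** *Fix $\kappa>1$, $\lambda>0$ and $k\ge1$.*

(a) *A deterministic method with $k$ rounds, at most $4k$ queries and no advice always finds $d$ with $\|d-d_\lambda\|\le2q^k\|d_\lambda\|$.*

(b) *Let $n$ be even and sufficiently large, and let $b=e_1$. For every method with $k$ rounds satisfying (B1) and (B2), there is a $J$ with singular values in $[1/\kappa,1]$ such that the output $d$ satisfies*

$$\|d-d_\lambda\|>q^{k+1}\|d_\lambda\|$$

*with probability at least $1-\exp(-n^{4/5})$.*

**Proof** Put $\omega=1/\kappa$.

(a) Let $M=J^TJ$ and

$$N=(M+\lambda I)(\omega^2M^{-1}+\lambda I)=(\omega^2+\lambda^2)I+\lambda(M+\omega^2M^{-1}).$$

The spectrum of $N$ lies in $[(\omega+\lambda)^2,(1+\lambda)(\omega^2+\lambda)]$, whose endpoints have ratio $K^2$. By (8), $d=(I-\pi(N))d_\lambda$ has the required accuracy.

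Since $\pi(0)=1$ and $Nd_\lambda=(\omega^2M^{-1}+\lambda I)J^Tb$, the vector $d$ is a known linear combination of

$$(J^TJ)^jJ^Tb\quad\text{and}\quad(J^{-1}J^{-T})^jJ^{-1}b,\qquad 0\le j<k.$$

These two sequences can be computed side by side in $k$ rounds with at most $4k$ queries.

(b) Let $A$ be the matrix of Theorem 5 with $\rho=1$ and order $n/2$. For a constant $0<a<(1-\omega)/2$, set

$$J=\begin{pmatrix}\sqrt\omega\,I&aA\\0&\sqrt\omega\,I\end{pmatrix}.$$

Each singular value $\sigma$ of $A$ gives two singular values of $J$, with product $\omega$ and difference $a\sigma$. They lie in $[\omega,1]$ if $a\|A\|\le1-\omega$. By (F2), this has probability tending to one. Queries to $J$ are queries to $A$, so Theorem 5 applies with $(\hat u,\hat v)=d$.

The vector $d_\lambda$ minimizes $\|Jd-b\|^2+\lambda\|d\|^2$. Eliminating its first block gives

$$d_\lambda=\Big(\frac{\sqrt\omega}{\omega+\lambda}(e_1-Aw),\ \frac wa\Big),\qquad (A^TA+\mu I)w=A^Te_1,\qquad \mu=\frac{(\omega+\lambda)^2}{\lambda a^2}.$$

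Define $p\in(0,1)$ by $(1-p)^2=\mu p$. Then $\big(\frac{1+p}{1-p}\big)^2=1+4/\mu$. As $a\uparrow(1-\omega)/2$ this tends to $K^2$, so $p\to q$.

Write $\simeq$ for equality up to $O(p^\ell)+o(1)$, where the $O$-constant is independent of $\ell$ and $o(1)$ refers to $n\to\infty$ with $\ell$ fixed. Let $w'=p\sum_{j=1}^\ell(-p)^{j-1}v_j$. By (6) and then (5),

$$e_1-Aw'\simeq(1-p)\sum_{j=0}^\ell(-p)^ju_j,\qquad A^T(e_1-Aw')\simeq\mu w'.$$

Since $\|(A^TA+\mu I)^{-1}\|\le1/\mu$, it follows that $w\simeq w'$. Hence

$$d_\lambda\simeq\Big(\alpha\sum_{j=0}^\ell(-p)^ju_j,\ \beta\sum_{j=1}^\ell(-p)^{j-1}v_j\Big),\qquad\alpha=\frac{\sqrt\omega(1-p)}{\omega+\lambda},\quad\beta=\frac pa .$$

If $\|d\|>2\|d_\lambda\|$, the relative error exceeds one. Otherwise, by (7), the projection of $d$ on the span of the vectors $(u_j,0)$ and $(0,v_j)$, $k<j\le\ell$, is $o(1)$. Comparing with the projection of $d_\lambda$ gives

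$$\frac{\|d-d_\lambda\|}{\|d_\lambda\|}\ge p^k\Big(\frac{\alpha^2p^2+\beta^2}{\alpha^2+\beta^2}\Big)^{1/2}-O(p^\ell)-o(1).$$

As $a\uparrow(1-\omega)/2$, the first term has a limit strictly larger than $q^{k+1}$. Choose $a$, then $\ell$, then $n$, so that the right side exceeds $q^{k+1}$.

The method therefore achieves relative error at most $q^{k+1}$ with probability at most $\exp(-(n/2)^{5/6}/6)$, taken over $A$ and the seed. The matrix $J$ has the required singular values with probability at least $1/2$. So for some fixed $J$ with these singular values, the probability over the seed is at most twice this bound. That is less than $\exp(-n^{4/5})$ for large $n$. □

For $\lambda=1/\kappa$ we have $K=(1+\kappa)/(2\sqrt\kappa)$. Thus, for large $\kappa$, small $\epsilon$ and sufficiently high dimension, computing (1) to relative accuracy $\epsilon$ takes $\Theta(\sqrt\kappa\log(1/\epsilon))$ queries, although the Newton direction takes one. If $\lambda$ is fixed and $\kappa\to\infty$, then $K\to\sqrt{1+1/\lambda}$, which is the value achieved by products alone.

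## 4 Application to Singular Systems of Equations

A method for $H(x)=0$ need not approximate (1), so we now bound the residual itself. The method may address its queries to $\nabla H(x)$ at any points it chooses. An evaluation of $H$ counts as a direct query.

Let $\mathcal H(n,\kappa)$ consist of the maps $H:\mathbb R^n\to\mathbb R^n$ of the form

$$H(x)=\big(Sx-e_1,\ \ \max\{0,\|x\|-2\}^2,\ \ 0,\dots,0\big), \tag{9}$$

where $S$ is $m\times n$ with $m<n$ and its $m$ singular values lie in $[1,\kappa]$. Only the entries of $S$ are unknown.

These maps have Lipschitz Jacobians and $\|H(0)\|=1$. The minimum norm solution $x^*$ of $Sx=e_1$ has $\|x^*\|\le1$, so $H(x^*)=0$. The merit function $\theta$ is convex and coercive. Its level sets are therefore bounded and its stationary points are solutions, as required in [FL91]. The error bound $\operatorname{dist}(x,H^{-1}(0))\le\|H(x)\|$ holds for $\|x\|\le1$, because the projection of such an $x$ on $\{Sx=e_1\}$ has norm at most $\sqrt2$.

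**Theorem 7** *Fix $\kappa>1$ and $k\ge1$, and let $\rho_0=(\kappa-1)/(\kappa+1)$.*

(a) *A deterministic method with $k$ rounds, using only $2k-1$ products, finds $x$ with $\|H(x)\|\le2\rho_0^k$ for every $H\in\mathcal H(n,\kappa)$.*

(b) *Let $n$ be sufficiently large. For every method with $k$ rounds satisfying (B1) and (B2), there is an $H\in\mathcal H(n,\kappa)$ such that the output $x$ satisfies $\|H(x)\|>\rho_0^k$ with probability at least $1-\exp(-n^{4/5})$.*

**Proof** (a) This is the classical Chebyshev iteration. Take $\pi$ from (8) for the interval $[1,\kappa^2]$, and let $x=(I-\pi(S^TS))x^*$. This vector is a known combination of $(S^TS)^jS^Te_1$, $0\le j<k$. Since $\|x\|\le2$, we have $\|H(x)\|=\|\pi(SS^T)e_1\|\le2\rho_0^k$.

(b) Choose $\rho\in(0,\rho_0)$ so close to $\rho_0$ that

$$\rho^k\Big(\frac{1+\rho}{1+\rho^{2k+1}}\Big)^{1/2}>\rho_0^k. \tag{10}$$

Choose $a$ with $a(1-\rho)>1$ and $a(1+\rho)<\kappa$. With $A$ as in Theorem 5, put

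$$S=aDA,\qquad D=\operatorname{diag}\big(\sqrt{1-\rho},1,\dots,1\big).$$

We use the following case of [BS06, Theorem 1.1]. Suppose $m/n\to\rho^2\in(0,1)$, and all population eigenvalues equal one except for one fixed eigenvalue in $[1-\rho,1+\rho]$. Then the extreme eigenvalues of the $m\times m$ sample covariance matrix of $n$ Gaussian samples converge to $(1\pm\rho)^2$. Applied to $DAA^TD$, this shows that $H\in\mathcal H(n,\kappa)$ with probability tending to one.

An evaluation of $H$ is a product with $A$. Also $\nabla H(x)=J_0(x)+Q_0A$ with $J_0(x)$ and $Q_0$ known. So Theorem 5 applies, with $\ell=k+1$, $\hat u=0$ and $\hat v=x$. If $\|x\|>3$, then $\|H(x)\|>1$. Suppose that $\|x\|\le3$, and set

$$y=D^{-1}\sum_{j=0}^k(-\rho)^{k-j}u_j .$$

When (5) is inserted in $S^Ty$, the sum telescopes to $av_{k+1}+o(1)$. By (7), $y^TSx=o(1)$. Since $u_0=e_1$,

$$|y^Te_1|=\frac{\rho^k}{\sqrt{1-\rho}},\qquad\|y\|^2=\frac{\rho^{2k}}{1-\rho}+\frac{1-\rho^{2k}}{1-\rho^2}=\frac{1+\rho^{2k+1}}{1-\rho^2}.$$

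Therefore

$$\|H(x)\|\ge\frac{|y^T(Sx-e_1)|}{\|y\|}\ge\rho^k\Big(\frac{1+\rho}{1+\rho^{2k+1}}\Big)^{1/2}-o(1),$$

which exceeds $\rho_0^k$ for large $n$, by (10). We pass to a fixed $H$ by averaging, as in Theorem 6. □

We now compare the algorithms of [FL91] on this class. Their Algorithm 1 uses (1) with $\lambda_i=c\max_{0\le j\le\min\{i,h\}}\|H(x^{i-j})\|$, for a constant $c>0$ and a fixed memory length $h$. Its line search accepts a unit step if $\theta(x+d)\le W+\gamma\nabla\theta(x)^Td$, where $W\ge\theta(x)$ is a reference value. The following is an elementary case of the behavior found in [YF01].

**Proposition 8** *Let $\gamma\le1/2$ and $x^0=0$. On every $H\in\mathcal H(n,\kappa)$, Algorithm 1 of [FL91] reaches $\|H(x^i)\|\le\epsilon$ in $O(\log\log(1/\epsilon))$ iterations as $\epsilon\to0$. The constant depends only on $c$ and $h$.*

**Proof** Suppose unit steps have been taken up to $x^i$, and $\|x^i\|\le1$. Then

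$$x^i+d^i=\Big(I-\prod_{j\le i}\lambda_j(S^TS+\lambda_jI)^{-1}\Big)x^*,$$

so $\|x^i+d^i\|\le1$. Put $\sigma=-\nabla\theta(x^i)^Td^i=\|Sd^i\|^2+\lambda_i\|d^i\|^2$. We have

$$\theta(x^i+d^i)=\theta(x^i)-\sigma+\tfrac12\|Sd^i\|^2\le\theta(x^i)-\sigma/2 .$$

Thus the unit step is accepted. The merit function decreases strictly, so the stabilization scheme never discards an iterate.

The residuals $r_i=\|H(x^i)\|$ satisfy $r_0=1$ and $r_{i+1}\le r_i\lambda_i/(1+\lambda_i)$. Hence $r_i\le(c/(1+c))^i$, and $cr_{i+1}\le(cr_{i-h})^2$ for $i\ge h$. The first inequality gives $cr_i\le1/2$ after a number of steps depending only on $c$. The second then gives the claim. □

Algorithms 2 and 3 fit our model. For Algorithm 3 we adopt the convention that a shift for which the matrix in (2) is singular is rejected. Selecting a short solution of a singular system would itself be a least squares computation.

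**Corollary 9** *Let $\kappa>1$, $\epsilon\in(0,1)$ and $k=\lfloor\frac12(\kappa-1)\log(1/\epsilon)\rfloor\ge1$, and let $n$ be sufficiently large. Consider Algorithm 2 of [FL91], or Algorithm 3 under the convention above, with any parameters and $x^0=0$. For some $H\in\mathcal H(n,\kappa)$, the algorithm observes no residual of norm at most $\epsilon$ until it has either computed more than $k$ gradients of $\theta$, or performed more than $n^{1/10}$ solves, evaluations and condition number tests.*

**Proof** Stop the algorithm before it exceeds either limit, and output the point of least observed residual. The only transposed queries are the gradients $J^TH$, so there are at most $k$ rounds. Each condition number test is replaced by one bit of advice. Since $\log(1/\rho_0)\le2/(\kappa-1)$, we have $\rho_0^k\ge\epsilon$, and Theorem 7(b) applies. □

We close with the role of the restrictions.

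- Some limit on queries is necessary, since $n$ products reveal $J$. Our bounds therefore say nothing about asymptotic rates in a fixed dimension.
- Some limit on advice is necessary. If $J$ is fully known, any $d$ with nonzero entries solves $(J+B)d=b$ for the diagonal matrix $B_{ii}=(b-Jd)_i/d_i$.
- The nonlinear equation in (9) cannot be dropped. Without it, one solve with $S$ bordered by random rows gives an exact solution. The difficulty lies in finding a solution of moderate norm.
- A query cannot be allowed to contain both $J$ and $J^T$, because one solve with $\begin{pmatrix}I&J\\J^T&-\lambda I\end{pmatrix}$ yields (1). We have not treated complex shifts, or other queries containing several copies of $J$.

## References

[AW09] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields.* Wiley, 2009.

[BBM22] G. Ben Arous, P. Bourgade, and B. McKenna. Exponential growth of random determinants beyond invariance. *Probability and Mathematical Physics*, 3:731–789, 2022.

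[BHSW20] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *Conference on Learning Theory*, 2020.

[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[BS06] J. Baik and J.W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. *Journal of Multivariate Analysis*, 97:1382–1408, 2006.

[CDL+23] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. In *IEEE Symposium on Foundations of Computer Science*, 2023.

[DEM26] M. Dereziński, E.N. Epperly, and R.A. Meyer. The matrix-vector complexity of $Ax=b$. Preprint, 2026.

[DK98] V. Druskin and L. Knizhnerman. Extended Krylov subspaces: approximation of the matrix square root and related functions. *SIAM Journal on Matrix Analysis and Applications*, 19:755–771, 1998.

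[DS01] K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume I. North-Holland, 2001.

[FL91] M. Ferris and S. Lucidi. Globally convergent methods for nonlinear equations. Computer Sciences Technical Report 1030, University of Wisconsin, Madison, 1991.

[GZ00] A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. *Electronic Communications in Probability*, 5:119–136, 2000.

[Nem92] A.S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8:153–175, 1992.

[Sil85] J.W. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. *Annals of Probability*, 13:1364–1368, 1985.

[TV10] T. Tao and V. Vu. Random matrices: universality of ESDs and the circular law. With an appendix by M. Krishnapur. *Annals of Probability*, 38:2023–2065, 2010.

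[YF01] N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg–Marquardt method. *Computing Supplementa*, 15:239–249, 2001.

[YG26] N. Yudin and A. Gasnikov. Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
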